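\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\PG}{\calP_{\calG}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\SymInf}{\mathrm{SymInf}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\col}{\mathrm{col}}

\title{Only Partial Symmetries are Testable\\ with a Constant Number of Queries}
\author{Claude}
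\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{symmetry property} asks whether a function $f:\{0,1\}^n\to\{0,1\}$, after some relabeling of its variables, is invariant under one of a given list of nontrivial permutation groups. Blais, Weinstein, and Yoshida gave a constant-query tester for one such property, partial symmetry. We ask which other symmetries can be tested, and at what cost.

We show that a symmetry property is testable with a constant number of queries if and only if all of its members are symmetric in all but a constant number of variables. If some member has $k$ asymmetric variables, then $\Omega(k)$ queries are required.

We then introduce a combinatorial parameter, the \emph{hiding number} $\beta$. For transitive groups, the query complexity lies between $\sqrt\beta$ and $\beta$, up to a quasi-polynomial factor in $n$ and constant factors in the proximity parameter. For every primitive group other than the alternating and symmetric groups, and every small constant proximity parameter, the query complexity is $2^{\Theta(a)}$, where $a$ is the least number of transpositions whose product is a nonidentity element of the group. Testing whether a function of $\binom m2$ variables is a graph property, under some labeling of its variables by edges, takes $2^{(1+o(1))m}$ queries.

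The main new ingredient is a tester that samples violations of symmetry, and then discards candidate groups because they fail to preserve the \emph{distribution} of these violations.
\end{abstract}

\section{Introduction}

In property testing, an algorithm sees a few values of a large function and must tell whether the function has a given structure or is far from having it. We work in the standard model.

\begin{definition}[\cite{RS96}]
Let $\dist(f,g)=\Pr_x[f(x)\ne g(x)]$ for uniform $x\in\{0,1\}^n$. A function $f$ is \emph{$\eps$-far} from a set $\calP$ of Boolean functions if $\dist(f,g)\ge\eps$ for all $g\in\calP$. An \emph{$\eps$-tester} for $\calP$ is a randomized, possibly adaptive, query algorithm that accepts each member of $\calP$ and rejects each $\eps$-far function, in both cases with probability at least $2/3$.
\end{definition}

The structure studied here is symmetry. Invariance under a \emph{known} group $G$ of permutations of the variables can be tested with $O(1/\eps)$ queries, by comparing $f(x)$ with $f(\sigma x)$ for random $x$ and $\sigma\in G$. The problem becomes interesting when we know the kind of symmetry we are looking for, but not which variable plays which role.

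\paragraph{Previous work.}
A function is \emph{$t$-symmetric} if it is invariant under all permutations of some set of $t$ variables. Blais, Weinstein, and Yoshida~\cite{BWY} proved that for $k<n/10$, being $(n-k)$-symmetric can be tested with $O(\frac k\eps\log\frac k\eps)$ queries. They used this to test isomorphism to such \emph{partially symmetric} functions, a result obtained independently by Chakraborty et al.~\cite{CFGM}. Both works build on junta testing~\cite{FKRSS,Blais09}. Majewski and Pippenger~\cite{MP} tested whether a function is symmetric in its relevant variables, and Alon, Hod, and Weinstein~\cite{AHW} studied partial symmetry in the active and passive models.

Hidden symmetries of another kind appear in quantum computing. Testing whether a function is invariant under some nonzero \emph{translation} of $\F_2^n$ takes exponentially many classical queries, by a birthday argument~\cite{Simon,BFNR}, while quantum testers for such properties are efficient~\cite{BFNR,FMSS}. We are not aware of a previous study of how the classical cost of testing depends on a hidden group of variable permutations.

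\paragraph{Symmetry properties.}
Write $\calS_J$ and $\calA_J$ for the symmetric and alternating groups on $J\subseteq[n]$, and $\calS_n,\calA_n$ when $J=[n]$. Permutations act on inputs by $(\sigma x)_{\sigma(i)}=x_i$, and $\Aut(f)=\{\sigma: f\circ\sigma=f\}$.

\begin{definition}[Symmetry properties]
A \emph{symmetry type} is a nonempty family $\calG$ of nontrivial subgroups of $\calS_n$ that is closed under conjugation. Its \emph{symmetry property} $\PG$ is the set of Boolean functions invariant under at least one member of $\calG$. We write $Q_\eps(\calG)$ for the least worst-case number of queries of an $\eps$-tester for $\PG$. The \emph{asymmetry} of $\calG$ is the least $k\ge0$ such that every function in $\PG$ is $(n-k)$-symmetric.
\end{definition}

Examples include being $t$-symmetric for $t\ge2$, being rotation invariant in some cyclic order, having a transitive automorphism group, and having any automorphism other than the identity. Another is \emph{$t$-part symmetry}~\cite{BWY} for $t<n$: the variables can be split into $t$ parts so that the function is symmetric within each.

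\paragraph{Our results.}
Our first result characterizes the symmetry properties that have constant-query testers.

\begin{theorem}\label{thm:constant}
Let $\calG$ be a symmetry type with asymmetry $k$. Then $Q_{1/100}(\calG)=\Omega(k)$. Conversely, $Q_\eps(\calG)$ is bounded by a function of $k$ and $\eps$ alone.
\end{theorem}

The tester of~\cite{BWY} shows that the lower bound is tight up to a logarithmic factor for $k<n/10$. For $k\le n/3$ the bound follows easily from the known lower bound for parities~\cite{BBM}. The substance of the theorem is that every remaining symmetry type needs $\Omega(n)$ queries. For instance, $t$-part symmetry needs $\Omega(n)$ queries for every $2\le t<n$. A characterization of similar form was conjectured in~\cite{BWY} for isomorphism testing. That is a different family of properties, and we make no claim about it.

\bigskip
Many symmetries need far more than $n$ queries. To describe the obstruction, consider a partition $\Pi$ of $\{0,1\}^n$ into \emph{cells} and a group $H\le\calS_n$ that permutes the cells. Two distinct cells \emph{collide} under $H$ if an element of $H$ maps one to the other.

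\begin{definition}[Hiding number]
An \emph{$\eps$-disguise} for $\calG$ is a pair $(\Pi,\nu)$ where
\begin{itemize}
\setlength{\itemsep}{0pt}
\item $\Pi$ is a partition of $\{0,1\}^n$, and some function constant on its cells is $\eps$-far from $\PG$; and
\item $\nu$ is a distribution on members of $\calG$ that permute the cells of $\Pi$.
\end{itemize}
Let $\col(\Pi,\nu)$ be the maximum, over distinct cells $A,B$, of $\Pr_{H\sim\nu}[A\text{ and }B\text{ collide under }H]$. The \emph{hiding number} $\beta_\eps(\calG)$ is the maximum of $1/\col(\Pi,\nu)$ over all $\eps$-disguises, or $1$ if there are none.
\end{definition}

Every group in a disguise moves some cell, so $\beta_\eps\le4^n$. A disguise gives a birthday lower bound, because a random coloring of the cells looks the same as a random invariant coloring until a collision is queried. Our second result says that for transitive groups there is essentially no other obstruction.

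\begin{theorem}\label{thm:hiding}
For every symmetry type $\calG$ and every $0<\eps<1$,
$$
\sqrt{\beta_{8\eps}(\calG)/5}-O(n^2/\eps^2)\ \le\ Q_\eps(\calG)\ \le\ D\cdot\beta_{\eps/2}(\calG)/\eps\ ,
$$
where $D=2^{O(\log^5n)}$ if all groups in $\calG$ are transitive, and $D=2^{O(\sqrt{n\log n})}$ in general.
\end{theorem}

The tester keeps a list of candidate groups, and uses binary search to sample pairs of cells on which $f$ differs. Such a pair refutes every group under which it collides. The difficulty is that the sampled pairs may refute many conjugates of the candidates and none of the candidates themselves. We get around it by observing that a true symmetry of $f$ must also preserve the distribution of the sampled pairs. Suitable statistics of this distribution can be checked for all candidates from a single sample. Bounds on the diameter of permutation groups then show that one of the two checks makes progress. The details are in Sections~\ref{sec:collisions} and~\ref{sec:tester}.

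\bigskip
Our third result gives an explicit answer for \emph{primitive} groups, the transitive groups that preserve no nontrivial partition of $[n]$. The \emph{index} of a permutation is the least number of transpositions with that product. It equals $n$ minus the number of cycles. The \emph{minimal index} of a group is the least index of a nonidentity element.

\begin{theorem}\label{thm:primitive}
Fix $0<\eps\le1/100$. Let $\calG$ consist of the conjugates of a primitive group $G\le\calS_n$ that does not contain $\calA_n$, and let $a$ be the minimal index of $G$. Then, as $n\to\infty$,
$$
Q_\eps(\calG)=2^{\Theta(a)}\ .
$$
If moreover $a=o(n)$, then $Q_\eps(\calG)=2^{(1+o(1))a}$.
\end{theorem}

For example, let $G$ be $\calS_m$ acting on the $n=\binom m2$ pairs of $m$ vertices, which is primitive for $m\ge5$. Swapping two vertices has index $m-2$. Any other nonidentity element moves at least $3m-9$ pairs, so its index is larger once $m$ is large. Testing whether a function is a graph property under some labeling therefore takes $2^{(1+o(1))m}$ queries. In comparison, there are $2^{\Theta(m\log m)}$ candidates for even a single vertex swap.

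We prove Theorem~\ref{thm:primitive} in Section~\ref{sec:primitive}. Its lower bound is one of three cases in the proof of Theorem~\ref{thm:constant}, which we give in Section~\ref{sec:constant}.

\section{Symmetric influence and collisions}
\label{sec:collisions}

The symmetric influence of~\cite{BWY} extends from sets of variables to arbitrary groups:
$$
\SymInf_f(H)=\Pr_{x,\ \sigma\in H}[f(x)\ne f(\sigma x)]\ .
$$
Its relation to distance, which is Lemma~2 of~\cite{BWY}, holds for any partition of the inputs.

\begin{lemma}\label{lem:syminf}
Let $d$ be the distance from $f$ to the functions constant on the cells of a partition $\Pi$. If $x$ is uniform and $y$ is uniform in the cell of $x$, then $d\le\Pr[f(x)\ne f(y)]\le2d$. In particular, $\SymInf_f(H)$ is between one and two times the distance from $f$ to the $H$-invariant functions.
\end{lemma}

\begin{proof}
A cell in which the minority value has frequency $p\le\frac12$ contributes $p$ to the distance and $2p(1-p)$ to the probability, both weighted by its measure. For the last claim, take the cells to be the orbits of $H$.
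\end{proof}

Given $\eps$, call a cell \emph{light} if its measure is at most $\lambda=\eps^2/(1000n^2)$, and \emph{heavy} otherwise. A \emph{random filling} of $\Pi$ is a function, constant on cells, that takes prescribed values on the heavy cells and independent uniform values on the light ones.

\begin{lemma}\label{lem:filling}
With probability at least $0.99$, a random filling $g$ satisfies
$$
\dist(g,g\circ\sigma)\ge\E_g[\dist(g,g\circ\sigma)]-\eps/8\qquad\text{for all }\sigma\in\calS_n\ .
$$
\end{lemma}

\begin{proof}
Changing the value on one light cell changes the distance by at most twice the measure of the cell. The squares of these bounds sum to at most $4\lambda$. By McDiarmid's inequality and a union bound, the failure probability is at most $n!\exp(-\eps^2/(128\lambda))\le n!\,e^{-7n^2}<0.01$.
\end{proof}

The next lemma adapts the birthday argument of~\cite{Simon,BFNR} to disguises.

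\begin{lemma}\label{lem:birthday}
Let $(\Pi,\nu)$ be an $\eps$-disguise. Suppose that every set of at most $q$ cells contains a collision under $H\sim\nu$ with probability at most $1/10$. Then $Q_{\eps/8}(\calG)\ge q-1000n^2/\eps^2$.
\end{lemma}

\begin{proof}
Let $f$ be constant on cells and $\eps$-far from $\PG$, and let $g$ be the random filling that agrees with $f$ on the heavy cells. If $f(x)\ne f(y)$, then $g(x)\ne g(y)$ with probability at least $1/2$. By Lemmas~\ref{lem:syminf} and~\ref{lem:filling}, with probability at least $0.99$ we have $\SymInf_g(H)\ge\eps/2-\eps/8$ for all $H\in\calG$. In that event $g$ is $\eps/8$-far from $\PG$.

Now draw $H\sim\nu$. It permutes the light cells among themselves. Let $g_H$ agree with $f$ on the heavy cells and take an independent uniform value on each $H$-orbit of light cells.

Suppose an $\eps/8$-tester makes at most $q-1/\lambda$ queries. Fix its coins and a leaf of the resulting decision tree. Let $T$ consist of the heavy cells and the cells queried on the way to the leaf, so that $|T|\le q$. With probability at least $0.9$ there is no collision in $T$ under $H$. For each such $H$, the function $g_H$ is $H$-invariant, and it reaches the leaf with the same probability as $g$. Summing over rejecting leaves and averaging over the coins,
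$$
\Pr[g_H\in\PG\text{ and }g_H\text{ is rejected}]\ge0.9\Pr[g\text{ is rejected}]\ge0.9\cdot0.99\cdot\tfrac23>\tfrac13\ ,
$$
a contradiction.
\end{proof}

A set of $q$ cells contains a collision with probability at most $\frac12q^2\col(\Pi,\nu)$. Applying Lemma~\ref{lem:birthday} to an optimal $8\eps$-disguise gives the lower bound in Theorem~\ref{thm:hiding}.

\section{Testing symmetry by elimination}
\label{sec:tester}

We now prove the upper bound in Theorem~\ref{thm:hiding}. The \emph{diameter} of a finite group is the least $\Delta$ such that, for every generating set closed under inverses, each element is a product of at most $\Delta$ generators.

\begin{theorem}[Babai and Seress~\cite{BS92}; Helfgott and Seress~\cite{HS14}]\label{thm:diameter}
Every subgroup of $\calS_n$ has diameter at most $\exp((1+o(1))\sqrt{n\ln n})$. Every transitive subgroup has diameter at most $\exp(O(\log^4n\log\log n))$.
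\end{theorem}

Let $\Delta$ be the second bound if all members of $\calG$ are transitive, and the first otherwise. Write $\beta=\beta_{\eps/2}(\calG)$. We may assume that $n$ is large and that $\beta/\eps\le2^n$, since otherwise we can afford to query every input.

Let $\calH\subseteq\calG$ be a nonempty list of candidates, and let $\Gamma=\langle\calH\rangle$ be the group that they generate. Let $\nu$ be the distribution of $\gamma H\gamma^{-1}$ for uniform $H\in\calH$ and $\gamma\in\Gamma$. Without making any queries, we build partitions $\Pi_0,\ldots,\Pi_n$ of $\{0,1\}^n$. The cells of $\Pi_0$ are single points. Two cells of $\Pi_i$ are \emph{adjacent} if they collide under $K\sim\nu$ with probability at least $1/\beta$. We obtain $\Pi_{i+1}$ by merging each connected component of this graph into one cell.

Since $\nu$ is invariant under conjugation by $\Gamma$, induction shows that $\Gamma$ permutes the cells of each $\Pi_i$ and preserves adjacency. Each cell lies inside one orbit of $\Gamma$ on $\{0,1\}^n$, and $\Gamma$ is transitive on the cells in that orbit. So at each step, either the cells in an orbit at least double in size, or they have no neighbors and never change again. Hence $\Pi_n$ has no adjacent cells. By the definition of $\beta$, the pair $(\Pi_n,\nu)$ is not an $\eps/2$-disguise. That is,
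\begin{equation}\label{eq:top}
\text{every function constant on the cells of $\Pi_n$ is within distance $\eps/2$ of $\PG$.}
\end{equation}

The following procedure looks for adjacent cells on which $f$ differs. Like the testers of~\cite{Blais09,BWY}, it uses binary search. To \emph{inspect} a cell is to query $n^2$ fresh uniform points in it. If their values agree, the common value is the \emph{label} of the cell.

\begin{algorithm}[ht]
\caption{\textsc{Find-Violation}$(f,\calH)$}
\begin{algorithmic}[1]
\STATE Draw $x$ uniformly, and $y$ uniformly from the cell of $x$ in $\Pi_n$. \textbf{if} $f(x)=f(y)$ \textbf{then return} $\bot$.
\FOR{$i=n-1$ down to $0$}
\STATE Let $A,B$ be the cells of $x,y$ in $\Pi_i$. Pick a uniform shortest path from $A$ to $B$.
\STATE Inspect $A$ and $B$. Then search the path for adjacent cells with different labels, by repeatedly inspecting the middle cell.
\STATE As soon as $x$, $y$, and the points queried in this iteration include two with different values in one cell of $\Pi_i$, rename the earliest such pair $x,y$ and go to the next iteration.
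\STATE If this never happens, \textbf{return} the two adjacent cells found.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each iteration starts with $x,y$ in one cell of $\Pi_{i+1}$ and $f(x)\ne f(y)$, so the path exists. Unless Step~5 interrupts, the labels of $A$ and $B$ are $f(x)$ and $f(y)$, so the search succeeds. Step~5 cannot interrupt when $i=0$. A path has at most $2^n$ cells, so there are at most $n(n+2)$ inspections and $O(n^4)$ queries in total.

For a subgroup $K\le\Gamma$, let $V(K)$ be the probability that \textsc{Find-Violation} returns two cells that collide under $K$.

\begin{lemma}\label{lem:V}
The function $V$ has the following properties.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item If $f$ is invariant under $H\in\calH$, then $V(H)\le4^{-n}$, and $V(\sigma K\sigma^{-1})=V(K)$ for all $\sigma\in H$ and $K\le\Gamma$.
\item If $f$ is $\eps$-far from $\PG$, then $\E_{K\sim\nu}[V(K)]\ge\eps/(2\beta)$.
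\end{itemize}
\end{lemma}

\begin{proof}
Suppose $f$ is $H$-invariant. Then $f$ has the same average on any two cells that collide under $H$. If these cells get different labels, one of them is labeled with a value whose frequency in it is at most $1/2$. Each inspection produces such a label with probability at most $2^{1-n^2}$. Hence $V(H)\le n(n+2)2^{1-n^2}\le4^{-n}$.

An element $\sigma\in H$ preserves $f$, the partitions, and the adjacency relations. Applying $\sigma$ to all the points and paths in a run of the procedure gives another run with the same probability. So the output distribution is $\sigma$-invariant. Finally, $A,B$ collide under $K$ exactly when $\sigma A,\sigma B$ collide under $\sigma K\sigma^{-1}$.

Suppose $f$ is $\eps$-far from $\PG$. By~\eqref{eq:top} and Lemma~\ref{lem:syminf}, the procedure returns a pair with probability at least $\eps/2$. The cells of this pair are adjacent, so they collide under an independent $K\sim\nu$ with probability at least $1/\beta$.
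\end{proof}

The tester shrinks its list in the manner of the halving algorithm~\cite{Littlestone}. Let $N$ be the least power of two that is at least $\Delta^2n^7\beta/\eps$. Our assumptions give $N\le4^n$.

\begin{algorithm}[ht]
\caption{\textsc{Symmetry-Test}$(f,\calG,\eps)$}
\begin{algorithmic}[1]
\STATE Initialize $\calH:=\calG$.
\STATE Start a new round. \textbf{if} $\calH=\emptyset$ \textbf{then} reject. Otherwise set $\Gamma:=\langle\calH\rangle$.
\FOR{$M=1,2,4,\ldots,N$}
\STATE Run \textsc{Find-Violation}$(f,\calH)$ independently $M$ times, and set $\delta:=\sqrt{n^5/M}$.
\STATE For each $K\le\Gamma$, let $u(K)$ be the square root of the fraction of outputs that collide under $K$.
\STATE Let $\calH'$ be the set of $H\in\calH$ such that $u(H)\le2\delta$, and $|u(\sigma K\sigma^{-1})-u(K)|\le2\delta$ for all $\sigma\in H$ and $K\le\Gamma$.
\STATE \textbf{if} $\langle\calH'\rangle\ne\Gamma$ or $|\calH'|\le(1-M/N)|\calH|$ \textbf{then} set $\calH:=\calH'$ and go to Step~2.
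\ENDFOR
\STATE Accept.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:hiding}]
It remains to analyze \textsc{Symmetry-Test}. Every subgroup of $\calS_n$ is generated by at most $\log_2n!\le n^2$ elements, so there are at most $2^{n^4}$ subgroups.

We first count queries. A round that ends at the value $M$ makes fewer than $2M$ calls to \textsc{Find-Violation}. At most $\log_2n!$ rounds shrink $\Gamma$, and at most one round accepts. Every other round multiplies $|\calH|$ by at most $e^{-M/N}$ and leaves $\calH$ nonempty, so their values of $M$ sum to at most $N\ln|\calG|$. In total there are $O(Nn^4)$ calls, and $O(\Delta^2n^{15}\beta/\eps)$ queries. By Theorem~\ref{thm:diameter} this is the claimed bound.

The relative entropy between Bernoulli distributions with means $p$ and $p'$ is at least $(\sqrt p-\sqrt{p'})^2$. So the Chernoff bound gives $|u(K)-\sqrt{V(K)}|\le\delta$ except with probability $2e^{-M\delta^2}=2e^{-n^5}$. By a union bound, with probability $1-o(1)$ this holds for every subgroup in every execution of Step~5. We assume that it does.

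Suppose $f$ is invariant under $H\in\calG$. Since $\delta^2\ge1/N\ge4^{-n}$, the first part of Lemma~\ref{lem:V} shows that $H$ always passes Step~6. So the list never becomes empty, and the tester accepts.

Suppose $f$ is $\eps$-far from $\PG$ and the tester accepts. Consider the last round, and put $\overline V(H)=\E_{\gamma\in\Gamma}[V(\gamma H\gamma^{-1})]$. Fix a value of $M$. The groups in $\calH'$ generate $\Gamma$, so every $\gamma\in\Gamma$ is a product of at most $\Delta$ of their elements. For $H\in\calH'$, conjugating by these elements one at a time gives
$$
\sqrt{V(\gamma H\gamma^{-1})}\le u(\gamma H\gamma^{-1})+\delta\le2\delta(\Delta+1)+\delta\le5\delta\Delta\ .
$$
Hence $\overline V(H)\le R/M$, where $R=25\Delta^2n^5$. As $|\calH'|>(1-M/N)|\calH|$, at most an $M/N$ fraction of the groups $H\in\calH$ have $\overline V(H)>R/M$. Splitting the values of $\overline V$ into the intervals $[0,R/N]$ and $(R/M,2R/M]$ for $M=2,4,\ldots,N$, we get
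$$
\E_{K\sim\nu}[V(K)]=\E_{H\in\calH}[\overline V(H)]\le\frac RN+\sum_M\frac{2R}M\cdot\frac MN\le\frac{(1+4n)R}N<\frac\eps{2\beta}\ .
$$
This contradicts the second part of Lemma~\ref{lem:V}.
\end{proof}

\section{Testing primitive symmetries}
\label{sec:primitive}

We use three facts about primitive groups. They follow from known structure theorems, as we show in Appendix~\ref{app:primitive}.

\begin{lemma}\label{lem:structure}
Let $\Gamma\le\calS_n$ be a primitive group that does not contain $\calA_n$. Then
\begin{itemize}
\setlength{\itemsep}{0pt}
\item every nonidentity element of $\Gamma$ moves $\Omega(\sqrt n)$ points;
\item for every $s$, at most $2^{O(s\log^2n/\sqrt n)}$ elements of $\Gamma$ move at most $s$ points; and
\item every nontrivial normal subgroup $K$ of $\Gamma$ satisfies $|\Gamma/K|\le2^{O(\log^2n)}$.
\end{itemize}
\end{lemma}

A permutation of index $a\ge1$ moves more than $a$ and at most $2a$ points. So in Theorem~\ref{thm:primitive} we have $a=\Omega(\sqrt n)$, and every quasi-polynomial factor in $n$ is $2^{o(a)}$.

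\begin{lemma}\label{lem:beta}
For $\calG$ and $a$ as in Theorem~\ref{thm:primitive} and every $\eps>0$, we have $\beta_\eps(\calG)\le2^{a+O(a^2/n)+o(a)}$.
\end{lemma}

\begin{proof}
Since $\beta_\eps\le4^n$, we may assume $a\le n/16$. Let $(\Pi,\nu)$ be an $\eps$-disguise, and let $\Gamma$ be generated by the groups in the support of $\nu$. Then $\Gamma$ is primitive and permutes the cells.

Suppose first that $\Gamma$ does not contain $\calA_n$. Let $K$ be the kernel of its action on the cells. Every $H$ in the support of $\nu$ has an element outside $K$. If $K$ is nontrivial, then by Lemma~\ref{lem:structure} some fixed coset $\sigma K\ne K$ meets $H\sim\nu$ with probability $2^{-o(a)}$. If $K$ is trivial, we use instead that each $H$ has a nonidentity element moving at most $2a$ points. There are $2^{o(a)}$ such elements in $\Gamma$, so a fixed one, $\sigma$, lies in $H$ with probability $2^{-o(a)}$. In both cases $\sigma$ moves some cell $A$, and the pair $A,\sigma A$ shows that $\col(\Pi,\nu)\ge2^{-o(a)}$.

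Suppose now that $\Gamma\ge\calA_n$. Some layer $\{x:|x|=w\}$ meets two cells, since otherwise all functions constant on cells would be symmetric. By exchanging zeros and ones, we may take $1\le w\le n/2$. Some two points of this layer at Hamming distance $2$ lie in different cells. As $\calA_n$ is transitive on such pairs, all of them do. Choose a random such pair $z+e_i,z+e_j$, where $z$ is uniform of weight $w-1$ and $i,j$ are distinct uniform zero coordinates of $z$.

Fix $H\in\calG$ and $\sigma\in H$ of index $a$. Then $\sigma$ moves $s\le2a$ points, which form $s-a$ cycles. Put $p=(w-1)/n$ and $\theta=s/n\le1/8$, and expose the bits of $z$ on these points one at a time. Given the past, each bit is $1$ with probability at least $(p-\theta)_+$ and $0$ with probability at least $1-p-\theta$. By convexity, $z$ is constant on a cycle of length $\ell$ with conditional probability at least $2(\frac12-\theta)^\ell$. It is zero there with conditional probability at least $(\frac12-\theta)^\ell$. Thus $z$ is fixed by $\sigma$ and vanishes on the first cycle with probability at least
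$$
2^{s-a-1}(\tfrac12-\theta)^s=2^{-a-1}(1-2\theta)^s\ge2^{-a-1-O(a^2/n)}\ .
$$
Given this, with probability at least $n^{-2}$ the coordinate $i$ is on the first cycle and $j=\sigma(i)$, so that $\sigma(z+e_i)=z+e_j$. Averaging over $H\sim\nu$, some fixed pair of cells collides with probability at least $n^{-2}2^{-a-1-O(a^2/n)}$.
\end{proof}

We prove the lower bound in a slightly more general form, for use in the next section.

\begin{lemma}\label{lem:primitive-lb}
Let $\Omega\subseteq[n]$ have size at least $n/2$. Let $G\le\calS_\Omega$ be primitive on $\Omega$, with minimal index $a$, and not contain $\calA_\Omega$. Suppose that $G\times\calS_{\overline\Omega}$ contains a member $H_0$ of a symmetry type $\calG$, and that $\calS_{\overline\Omega}$ contains none. Then $Q_{1/100}(\calG)\ge2^{\Omega(a)}$ as $n\to\infty$. If $a=o(n)$, then $Q_{1/100}(\calG)\ge2^{(1-o(1))a}$.
\end{lemma}

\begin{proof}
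Fix a constant $0<\xi\le1/6$. Let $Z\subseteq\{0,1\}^\Omega$ consist of the strings whose fraction of ones is within $\xi$ of $1/2$. Let $\Pi$ have a cell $\{x:x_\Omega=z\}$ for each $z\in Z$, and one cell for all remaining inputs. Let $\nu$ be the distribution of $\pi^{-1}H_0\pi$ for uniform $\pi\in\calS_\Omega$.

Every member of $\calG$ has an element $\sigma$ that moves a point of $\Omega$. For such $\sigma$ we have $(\sigma x)_\Omega\ne x_\Omega$ for at least half of the inputs. So a random filling $g$, with $\eps=1/10$, satisfies $\E[\dist(g,g\circ\sigma)]\ge1/4-o(1)$. By Lemma~\ref{lem:filling}, some $g$ has $\dist(g,g\circ\sigma)\ge1/5$ for all such $\sigma$, and is therefore $1/10$-far from $\PG$. Thus $(\Pi,\nu)$ is a $1/10$-disguise.

By Lemma~\ref{lem:birthday}, it remains to bound the probability of a collision within a set $T\subseteq Z$. The cells of distinct $x,y\in T$ collide only if $|x|=|y|$ and $\sigma\pi x=\pi y$ for some nonidentity $\sigma\in G$.

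Fix such $x,y$, and $\sigma$ moving $s$ points. Draw pairs $(X_i,Y_i)$, $i\in\Omega$, independently from the empirical distribution of the pairs $(x_i,y_i)$. With probability at least $(n+1)^{-4}$ each of the four possible pairs appears as often as it does in $(x,y)$. Conditioned on this, $(X,Y)$ is distributed as $(\pi x,\pi y)$. There are at least $s/3$ disjoint sets of the form $\{i,\sigma(i)\}$ with $i\ne\sigma(i)$. The corresponding events $X_i=Y_{\sigma(i)}$ are independent, and each has probability at most $(\frac13)^2+(\frac23)^2=\frac59$. Hence
$$
\Pr_\pi[\sigma\pi x=\pi y]\le(n+1)^4(5/9)^{s/3}\le(n+1)^42^{-0.28s}\ .
$$
By Lemma~\ref{lem:structure}, for large $n$ and every $s_0\ge a$,
\begin{equation}\label{eq:large-support}
\Pr_\pi[\sigma\pi x=\pi y\text{ for some $\sigma\in G$ moving at least $s_0$ points}]\le2^{-s_0/4}\ .
\end{equation}
Taking $s_0=a$, a set of size at most $2^{a/10}$ contains a collision with probability $o(1)$. This proves the first claim.

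Now let $a=o(n)$, fix $\eta>0$, and let $|T|\le2^{(1-\eta)a}$. By~\eqref{eq:large-support}, the elements that move at least $10a$ points cause a collision with probability $o(1)$. Only $2^{o(a)}$ nonidentity elements $\sigma$ remain. Fix one of them.

If $x,y$ differ in more than $\xi a$ coordinates, then $\sigma\pi x=\pi y$ requires $\pi$ to map all these coordinates to points moved by $\sigma$. This has probability at most $(20a/n)^{\xi a}=2^{-\omega(a)}$, which allows a union bound over all pairs in $T$.

Otherwise, $\sigma\pi x=\pi y$ implies that $\sigma\pi x\oplus\pi x$ has weight at most $\xi a$. This event does not depend on $y$. There are at most $(10e/\xi)^{\xi a}$ such differences, since they are supported on the moved points. Given the difference, one bit on each cycle of $\sigma$ determines the other bits on that cycle, so at least $a$ bits are determined. Comparing with independent bits as above, the event has probability at most
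$$
(n+1)\left((10e/\xi)^\xi(\tfrac12+\xi)\right)^a\ .
$$
For $\xi$ small enough in terms of $\eta$, this is at most $2^{-(1-\eta/2)a}$. A union bound over $x\in T$ and $\sigma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:primitive}]
The upper bounds follow from Theorem~\ref{thm:hiding} and Lemma~\ref{lem:beta}, since $D=2^{o(a)}$. The lower bounds are the case $\Omega=[n]$ of Lemma~\ref{lem:primitive-lb}.
\end{proof}

\section{Symmetries testable with a constant number of queries}
\label{sec:constant}

Fix a symmetry type $\calG$ with asymmetry $k$. For the lower bound we may assume that $k$, and hence $n$, is large. Call a subgroup of $\calS_n$ \emph{good} if it contains a member of $\calG$. Then $f\in\PG$ exactly when $\Aut(f)$ is good, and the trivial group is not good.

The members of $\calG$ may be complicated, so we first enlarge one of them to a good group of a standard form. We then change that group in small steps until it stops being good, and show that the last step is hard to detect. Two of the three cases use the communication method of Blais, Brody, and Matulef~\cite{BBM}, with the following problem.

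\begin{theorem}[Kalyanasundaram and Schnitger~\cite{KS}; Razborov~\cite{Razborov}]\label{thm:disj}
Suppose Alice and Bob hold subsets of an $\ell$-element set that are either disjoint or share exactly one element. Deciding which is the case, with shared randomness and error at most $1/3$, requires $\Omega(\ell)$ bits of communication.
\end{theorem}

Call $f$ \emph{rigid} if $\dist(f,f\circ\sigma)\ge1/20$ for every $\sigma\notin\Aut(f)$. A rigid function outside $\PG$ is $1/40$-far from it. Indeed, every $g\in\PG$ is invariant under some $\sigma\notin\Aut(f)$, and $\dist(f,f\circ\sigma)\le2\dist(f,g)$. The next lemma, proved in Appendix~\ref{app:colorings}, supplies rigid functions with prescribed classes of interchangeable variables.

\begin{lemma}\label{lem:colorings}
For large $n$ there are an $\F_5$-vector space $\calC$ with $|\calC|\ge n^3$ and, for each coloring $c:[n]\to\calC$, a rigid function $f_c$ with $\Aut(f_c)=\{\sigma:c\circ\sigma=c\}$. If Alice holds $c$ and Bob holds $c'$, they can evaluate $f_{c+c'}$ at a common input with $O(1)$ bits of communication.
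\end{lemma}

Call a set $A\subseteq[n]$ \emph{balanced} if both $A$ and $\overline A$ have size at least $k/10$.

\begin{lemma}\label{lem:intransitive}
If some good group preserves a balanced set, then $Q_{1/100}(\calG)=\Omega(k)$.
\end{lemma}

\begin{proof}
Let $A$ be the set. Call a partition $\calI$ of $[n]$ good if $\prod_{I\in\calI}\calS_I$ is good. This depends only on the sizes of the parts. The partition $\{A,\overline A\}$ is good. Choose a good refinement $\calI$ of it that has no good proper refinement. It has a part of size at least two.

In each case below, we give the parts of a partition colors from $\calC$ and use $O(n)$ linear combinations of these colors. Since $|\calC|\ge n^3$, a random choice shows that we can make formally distinct combinations take distinct values. We then define at least $k/20$ \emph{gadgets} on disjoint sets of variables. These form the ground set in Theorem~\ref{thm:disj}. Each gadget has an increment, which is added to the coloring once for each player whose set contains that gadget. By Lemma~\ref{lem:colorings}, the players can simulate a tester on the function of the resulting coloring with $O(1)$ bits per query. It suffices to show that the resulting color classes form a good partition in exactly one of the two cases of the disjointness problem.

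Suppose $\calI$ has fewer than $k/20$ singletons. Then at least $k/20$ points of $A$ lie in larger parts. Match $\lceil k/20\rceil$ of them with distinct points of $\overline A$, and color the parts of $\calI$. A matched pair with colors $(b,b')$ is a gadget with increment $(b'-b,b-b')$. Adding the increment once swaps the two colors. Adding it twice gives $(2b'-b,2b-b')$, which are distinct and new. So disjoint sets give a relabeling of $\calI$, which is good. Intersecting sets give a relabeling of a proper refinement of $\calI$, which is not.

Suppose instead that $\calI$ has at least $k/20$ singletons. Take a part of size at least two and split off one point, leaving a set $I'$. The new partition $\calI'$ is not good. Color its parts, and let $b$ be the color of $I'$. Each singleton of $\calI$, with color $b'$, is a gadget with increment $(b-b')/2$. Adding the increment once leaves the point a singleton, and adding it twice joins the point to $I'$. So disjoint sets give $\calI'$, while intersecting sets give a partition with the same part sizes as $\calI$.
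\end{proof}

The second case concerns groups that permute a system of blocks. Here the useful fact is that the adjacency matrix of two complementary cliques is an affine function, over $\F_2$, of the indicator vector of either clique.

\begin{lemma}\label{lem:imprimitive}
Suppose that no good group preserves a balanced set. Suppose also that some good group preserves a set $\Omega$ of size at least $0.9n$, together with a partition of $\Omega$ into $t\ge2$ blocks of size $b\ge2$. Then $Q_{1/100}(\calG)=\Omega(n)$.
\end{lemma}

\begin{proof}
For a graph $X$ on $[n]$, let $f_X(x)=\sum_{\{i,j\}\in X}x_ix_j\bmod2$. Distinct multilinear quadratic polynomials over $\F_2$ differ on at least a quarter of the inputs. So $f_X$ is rigid and $\Aut(f_X)=\Aut(X)$.

Form $p=\lfloor t/2\rfloor\ge t/3$ disjoint pairs of blocks. Let $X_0$ have a clique on each block and no other edges. Obtain $X_j$ by replacing the two cliques in each of the first $j$ pairs with cliques of sizes $b+2$ and $b-2$.

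The group $\Aut(X_0)$ is good. Let $j^*=\lceil p/2\rceil$. The group $\Aut(X_{j^*})$ preserves the union of the cliques of size $b+2$, which has at least $|\Omega|/6$ points. If $t\ge3$, the complement of this union contains $t-2j^*\ge t/3$ whole blocks. If $t=2$, it contains at least $|\Omega|/2-2$ points. So the union is balanced, and $\Aut(X_{j^*})$ is not good. Fix $j<j^*$ such that $\Aut(X_j)$ is good and $\Aut(X_{j+1})$ is not.

In each of the $p-j\ge p/2$ unchanged pairs $(B,B')$, choose $\lfloor b/2\rfloor$ disjoint triples $(u,v,v')$ with $u\in B$ and $v,v'\in B'$. These triples, at least $|\Omega|/18$ in all, are the ground set for Theorem~\ref{thm:disj}. Start from $X_j$. For each of her triples, Alice switches $u$ and $v$ to the other clique of their pair. For each of his, Bob does the same to $u$ and $v'$. One such operation preserves the clique sizes. Both together move $v$ and $v'$ to the side of $u$. So the resulting graph $X$ is isomorphic to $X_j$ if the sets are disjoint, and to $X_{j+1}$ otherwise.

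Within a pair of blocks, let $z_i\in\F_2$ record the side of vertex $i$. The indicator of the edge $\{i,i'\}$ is $1+z_i+z_{i'}$. Since $z$ is the sum of a vector known to Alice and one known to Bob, $f_X(x)$ is the sum of a bit known to Alice and one known to Bob. The players can thus simulate a tester on $f_X$ with two bits per query.
\end{proof}

The converse direction of Theorem~\ref{thm:constant} builds on the tester of~\cite{BWY}. We prove it in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
If $\calG$ has asymmetry at most $k$, then $Q_\eps(\calG)$ is bounded by a function of $k$ and $\eps$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Only the lower bound remains. By Lemma~\ref{lem:intransitive}, we may assume that no good group preserves a balanced set. Then every good group has an orbit of size at least $n/3$, since otherwise some union of its orbits would have size between $n/3$ and $2n/3$. This orbit is not balanced, so its size exceeds $n-k/10\ge0.9n$.

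Choose $f\in\PG$ that is not $(n-k+1)$-symmetric. Let $\Omega$ be the large orbit of $\Aut(f)$, and let $G\le\calS_\Omega$ be the group induced on it. If $G$ is imprimitive, Lemma~\ref{lem:imprimitive} applies. If $G$ is primitive and does not contain $\calA_\Omega$, Lemma~\ref{lem:primitive-lb} applies, because $G\times\calS_{\overline\Omega}$ contains $\Aut(f)$, while $\calS_{\overline\Omega}$ has no large orbit and so is not good. It gives a lower bound exponential in $\sqrt n$.

Finally, suppose $G\ge\calA_\Omega$. The automorphisms of $f$ that fix $\overline\Omega$ pointwise form a normal subgroup of $G$. It is nontrivial, because $|\Aut(f)|\ge|\Omega|!/2>|\overline\Omega|!$. So it contains $\calA_\Omega$. Every input is fixed by some transposition in $\calS_\Omega$, so $\calA_\Omega$ and $\calS_\Omega$ have the same orbits on $\{0,1\}^n$. Thus $f$ is $|\Omega|$-symmetric, which contradicts the choice of $f$.
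\end{proof}

\section{Discussion}

The factor $D$ in Theorem~\ref{thm:hiding} is a fixed polynomial in $n$ times the square of a diameter bound. A polynomial bound on the diameter of transitive groups would therefore make $D$ polynomial for transitive symmetry types. Intransitive groups can have diameter $2^{\Omega(\sqrt{n\log n})}$, so for them an improvement needs a different argument. We expect that one exists.

\begin{conjecture}
For every symmetry type $\calG$, we have $Q_\eps(\calG)\le\left(n\cdot\beta_{\Omega(\eps)}(\calG)/\eps\right)^{O(1)}$.
\end{conjecture}

Our general tester has two-sided error in an essential way, since it may discard a group without ever seeing two inputs that refute it. We do not know whether being a graph property on $m$ vertices can be tested with one-sided error and $2^{O(m)}$ queries. We have also made no attempt to bound the running time.

\appendix

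\section{Properties of primitive groups}
\label{app:primitive}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
The first claim is the known lower bound on the minimal degree of a primitive group not containing $\calA_n$; see~\cite{LS}. For the others, we may assume that $n$ is large. Mar\'oti's theorem~\cite{Maroti} then states that one of the following holds.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item $|\Gamma|<n^{1+\lfloor\log_2n\rfloor}$.
\item $\calA_m^r\le\Gamma\le\calS_m\wr\calS_r$, acting on the $r$-tuples of $d$-subsets of $[m]$, where $n=\binom md^r$.
\end{itemize}
If $|\Gamma|\le2^{O(\log^2n)}$, the third claim is trivial and the second follows from the first. This covers the first alternative, and the second alternative when $m\le6$. So assume the second alternative with $m\ge7$ and, by taking complements, $1\le d\le m/2$. Since $(d,r)\ne(1,1)$, we have $m=O(\sqrt n)$. Also $m^r\le n$.

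We claim that a permutation $\tau$ that moves $t$ points of $[m]$ moves at least a $t/(2m)$ fraction of the $d$-subsets. Choose a $d$-subset as a uniform $(d-1)$-subset $R$ plus a uniform point $v\notin R$. If $\tau R=R$, the subset is moved exactly when $v$ is. If $\tau R\ne R$, at most one choice of $v$ gives a fixed subset, so the subset is moved with conditional probability at least $1/2$. In both cases the conditional probability is at least $\frac12\Pr[\tau(v)\ne v\mid R]$. Averaging over $R$ proves the claim.

If $s\ge n/2$, the second claim of the lemma follows from $|\Gamma|\le m^{mr}r!\le2^{O(\sqrt n\log n)}$. Let $s<n/2$. An element outside $\calS_m^r$ fixes at most a $1/\binom md$ fraction of the tuples, because one entry of a fixed tuple is determined by another. So an element that moves at most $s$ tuples lies in $\calS_m^r$, and each of its $r$ components moves at most $2ms/n$ points. At most $m^t$ permutations of $[m]$ move at most $t$ points. The number of such elements is therefore at most $m^{2mrs/n}\le n^{2ms/n}=2^{O(s\log n/\sqrt n)}$.

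For the third claim, note that $\calA_m^r$ has trivial centralizer in $\calS_m\wr\calS_r$. So $K\cap\calA_m^r$ is nontrivial. It is normal in the primitive group $\Gamma$, and hence transitive. It is also normal in $\calA_m^r$, and hence a product of some of the simple factors. Transitivity forces all the factors to appear. Thus $|\Gamma/K|\le2^rr!\le2^{O(\log^2n)}$.
\end{proof}

\section{Rigid functions from colorings}
\label{app:colorings}

\begin{proof}[Proof of Lemma~\ref{lem:colorings}]
By the Gilbert--Varshamov bound, there is a linear code $\calC\subseteq\F_5^M$ with $|\calC|\ge n^3$, relative distance at least $1/2$, and length $M=O(\log n)$. Let $L=5M+1$, and identify the nonzero residues modulo $L$ with the pairs $(j,t)\in[M]\times\F_5$. For a coloring $c$, put $\ell^c_j(x)=\sum_ic(i)_jx_i\in\F_5$. Define $f_c(x)=1$ exactly when $|x|\bmod L$ corresponds to a pair $(j,t)$ with $\ell_j^c(x)=t$.

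To evaluate $f_{c+c'}(x)$, the players exchange $\ell_j^c(x)$ and $\ell_j^{c'}(x)$ for the relevant $j$. Also $f_c\circ\sigma=f_{c\circ\sigma}$. So it suffices to show that $\dist(f_c,f_{c'})\ge1/20$ whenever $c\ne c'$.

Let $\zeta=e^{2\pi\mathrm{i}/5}$, and let $\omega\ne1$ be an $L$-th root of unity. Since $L$ is coprime to $5$, each $\zeta^b\omega$ is a $5L$-th root of unity other than $1$. For every linear form $\ell(x)=\sum_ib_ix_i$ over $\F_5$,
$$
\left|\E_x\left[\zeta^{\ell(x)}\omega^{|x|}\right]\right|=\prod_i\frac{|1+\zeta^{b_i}\omega|}2\le\cos^n\left(\frac\pi{5L}\right)=e^{-\Omega(n/\log^2n)}\ .
$$
By Fourier inversion, $|x|\bmod L$ is uniform and independent of $(\ell_j^c(x),\ell_j^{c'}(x))$, up to this additive error in each joint probability.

The forms $\ell_j^c$ and $\ell_j^{c'}$ are distinct for at least $M/2$ values of $j$. Distinct forms differ on at least half of the Boolean inputs. When their values differ, exactly two choices of $t$ equal one value and not the other. Hence
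\[
\dist(f_c,f_{c'})\ge\frac M2\cdot\frac12\cdot\frac2L-o(1)\ge\frac1{12}-o(1)\ .\qedhere
\]
\end{proof}

\section{Testing symmetry types of bounded asymmetry}
\label{app:upper}

As in the sampler of~\cite{BWY}, we query inputs that are nearly constant on the parts of a random partition. The difference is that we read many inputs of the same weight, so as to learn whole layers up to relabeling.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We may assume that $k\ge1$, and that $n$ is large in terms of $k$ and $\eps$, since otherwise we can query every input. Put $r=100k^2$.

Consider a group $H$ with $\calS_{[n]\setminus[r]}\le H\le\calS_n$. Call two points equivalent if they are equal or their transposition is in $H$. Exactly one class $J$ has more than $n/2$ points, so $H$ preserves it. Thus $H$ is the product of $\calS_J$ and a group on $\overline J\subseteq[r]$. The number of such groups $H$ is at most some $R$ that depends only on $k$. Set $s=\lceil\frac2\eps\ln(100R)\rceil$ and $q=s\binom r{r/2}$.

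The tester first runs the test of~\cite[Theorem~2]{BWY} for $(n-k)$-symmetry with proximity parameter $\eps'=\min\{\eps/2,1/(100q)\}$, amplified to error $1/100$, and rejects if that test does. So we may assume that $f$ is $\eps'$-close to a function
$$
f^*(x)=F(x_{i_1},\ldots,x_{i_k},|x|)\ ,
$$
where $f^*=f$ if $f\in\PG$.

Next it draws a uniform map $b:[n]\to[r]$ and independent weights $w_1,\ldots,w_s$, each distributed as the weight of a uniform input. For each $t\in[s]$ and each $z\in\{0,1\}^r$ of weight $r/2$, it makes one query. It forms the string $(z_{b(1)},\ldots,z_{b(n)})$, and brings its weight to $w_t$ by flipping the fewest possible coordinates, chosen uniformly at random.

Say that $g$ \emph{fits} if it depends only on $|x|$ and on $k$ of the first $r$ variables, and the answer to each query $(t,z)$ equals the value of $g$ on the inputs with $x_{[r]}=z$ and $|x|=w_t$. The tester accepts if some $g\in\PG$ fits.

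Each query has binomial weight and a permutation-invariant distribution, so it is uniform. The string before the flips is also uniform, so each coordinate is flipped with probability at most $n^{-1/2}$. Hence, with probability at least $0.9$, all of the following hold:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item $f$ and $f^*$ agree on all $q$ queries;
\item $b$ is injective on $i_1,\ldots,i_k$, and none of these coordinates is ever flipped; and
\item $r\le w_t\le n-r$ for all $t$.
\end{itemize}
In this event $f'(x)=F(x_{b(i_1)},\ldots,x_{b(i_k)},|x|)$ is a relabeling of $f^*$ that fits. If $f\in\PG$, the tester therefore accepts.

Suppose $f$ is $\eps$-far from $\PG$, so that $f'$ is $\eps/2$-far. For each good group $H$, the layers on which $f'$ is not $H$-invariant have total measure at least $\eps/2$, since setting $f'$ to zero on them gives a member of $\PG$. The weights are independent of $b$. So with probability at least $0.99$, for every good $H\ge\calS_{[n]\setminus[r]}$, the function $f'$ fails to be $H$-invariant on one of the sampled layers.

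Any function $g$ that fits agrees with $f'$ on all of these layers, because every assignment to at most $2k$ coordinates of $z$ extends to a string of weight $r/2$. The group $\Aut(g)$ contains $\calS_{[n]\setminus[r]}$, so it cannot be good. Hence $g\notin\PG$, and the tester rejects.
\end{proof}

\end{document}
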